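# SMOOTHED vs. UNSMOOTHED CONDITIONAL DISTRIBUTION FUNCTION ESTIMATORS: MINIMAX RATES UNDER WASSERSTEIN AND CRAMÉR SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G_x$ be the conditional distribution function of a real response given a covariate $x\in[0,1]^d$. Suppose that the covariate density is bounded above and away from zero, that each $G_x$ has a bounded density and Hölder order $\gamma\ge1$, and that $x\mapsto G_x$ has Hölder order $\alpha$ in $L^p$, $1\le p<\infty$. The cases $p=1$ and $p=2$ are the Wasserstein and Cramér distances. We determine the minimax rate for estimating $G_x(y)$ at a point, and show that every unsmoothed estimator misses it by a power of the sample size. We also find the best rate attainable from $m$ nonrandom thresholds of the response, and the best rate of linear estimators made of $K$ product kernels. One product kernel gives no gain in rate. When $\rho=d/(\alpha p)\ne1$, the number needed for the minimax rate is $\log\log n/|\log\rho|+O(1)$. Finally, given the density bounds and an upper bound for $\alpha$, a single smoothed estimator attains the minimax rate in the uniform norm on all these classes.

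## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a random vector $(X,Y)$ in $[0,1]^d\times\mathbb R$, and write $G_x$ for the conditional distribution function (d.f.) of $Y$ given $X=x$. An *unsmoothed* estimator of $G_x(y)$ regresses the indicators $I[Y_i\le y]$ on the covariates, as in Stone [17], Stute [18] and Hall, Wolff and Yao [7]. A *smoothed* estimator replaces the indicators by values of a kernel.

Mehra, Rama Krishnaiah and Rao [12] compared the two, following the work of Reiss [16] and Falk [3] on unconditional d.f.'s. They defined smoothed estimators with general bivariate kernels and carried out the comparison for product kernels. The asymptotic relative efficiency turned out to be one, so that the benefit of smoothing appears only in the deficiency. Hansen [8] studied the corresponding gain for local linear estimators. The assumptions of [12] make $x\mapsto G_x(y)$ smooth uniformly in $y$.

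Much recent work assumes smoothness in $x$ only in an integrated distance between distributions. Pic, Dombry, Naveau and Taillardat [15] use the Cramér distance, and Dombry, Modeste and Pic [2] the Wasserstein distance. For a real response, unsmoothed estimators are then rate optimal when the loss is that same distance. See [11] and [14] for further minimax results under integrated losses. These results do not determine how well a given conditional probability or quantile can be estimated. One can pass to such quantities by an interpolation inequality, but this loses a power of $n$; compare the exponent $2/3$ in Chai, Fan and Gu [1, Proposition 4.5].

Our purpose is to settle this question, and to show that under such assumptions smoothing changes the rate of convergence. Let $x\mapsto G_x$ have Hölder order $\alpha$ in $L^p(\mathbb R)$, and let $y\mapsto G_x(y)$ have Hölder order $\gamma\ge1$. The full assumptions, including bounds on the densities, are in Section 2. Put

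$$r=\frac d\alpha,\qquad \rho=\frac rp,\qquad c_K=\frac1{\gamma(\rho^{-1}+\dots+\rho^{-K})},\qquad c_\infty=\frac{(\rho-1)_+}{\gamma}. \tag{1.1}$$

The sequence $c_K$ decreases strictly from $c_1=\rho/\gamma$ to $c_\infty$. We prove the following about the worst-case root mean square error at a point.

1. The minimax rate among all estimators is (Theorem 3.1)
$$\varepsilon_n=\begin{cases}n^{-1/(2+r+c_\infty)},&\rho\ne1,\\ \{(\log n)^{1+r}/n\}^{1/(2+r)},&\rho=1.\end{cases} \tag{1.2}$$
2. Among all unsmoothed estimators, linear or not, it is $n^{-1/(2+r+c_1)}$. Theorem 4.1 gives the rate for every number of nonrandom thresholds.
3. Among linear estimators whose kernel is a sum of a fixed number $K$ of products, it is $n^{-1/(2+r+c_K)}$. For $\rho\neq1$ this holds uniformly in $K$ (Theorem 4.2).

For Lipschitz dependence on $x$ and bounded conditional densities ($\alpha=\gamma=1$), this gives:

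| Distance | $d$ | Unsmoothed, or one product kernel | Two product kernels | All estimators |
|---|---|---|---|---|
| Cramér | 1 | $n^{-2/7}$ | $n^{-6/19}$ | $n^{-1/3}$ |
| Wasserstein | 1 | $n^{-1/4}$ | $n^{-2/7}$ | $(\log^2n/n)^{1/3}$ |
| Wasserstein | 2 | $n^{-1/6}$ | $n^{-3/16}$ | $n^{-1/5}$ |

In the first line, interpolation from the optimal $L^2$ rate would give only $n^{-2/9}$.

The estimators attaining these rates have the form

$$\widehat G_x(y)=\sum_{j=1}^K\sum_{i=1}^n w_i(x,h_j)\,\{\varphi_j(y,Y_i)-\varphi_{j-1}(y,Y_i)\}. \tag{1.3}$$

Here $\varphi_0=0$, the $\varphi_j$ are less and less smoothed versions of the indicator, and the $w_i(x,h)$ are regression weights with bandwidth $h$. A difference supported on a window of width $b$ has bias of order $h^\alpha b^{-1/p}$, so a narrow window calls for a small $h$. It can also afford one, because its variance is only of order $b/(nh^d)$. A product kernel must use the same $h$ for all widths.

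Several ingredients are borrowed. The telescoping sum is that of multilevel Monte Carlo (Giles [4]; see [5] for smoothed indicators). Resolutions that depend on the level occur in tensor wavelet estimation (Neumann [13]) and in conditional distribution estimation under integrated losses (Tang and Yang [19]). Our adaptive estimator uses the comparison principle of Kerkyacharian, Lepski and Picard [9] and Goldenshluger and Lepski [6], which goes back to Lepski [10]. To our knowledge, the three rate statements above and the lower bound argument of Lemma 4.1 are new.

Section 2 collects the assumptions and preliminary facts. Section 3 treats the estimator (1.3), its optimality and its adaptive version. Section 4 gives the limits of unsmoothed and product kernel estimators, and the resulting efficiencies and deficiencies.

## 2. Assumptions and Preliminaries

Fix $\alpha>0$, $\gamma\ge1$, $1\le p<\infty$, $L>0$, $M\ge1$, and an integer $q\ge0$ with $\alpha\le q+1$. Positive constants $c,C$ depend only on these numbers and $d$, unless otherwise stated. Rate statements are for all sufficiently large $n$, and $\asymp$ means equality up to such constants.

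With $k=\lceil\gamma\rceil-1$, let
$$[v]_\gamma=\sup_{y\ne y'}\frac{|v^{(k)}(y)-v^{(k)}(y')|}{|y-y'|^{\gamma-k}}.$$
In particular, $[v]_1$ is the Lipschitz constant of $v$.

### 2.1. Assumptions

**A.I.** $X$ has a density on $[0,1]^d$ with values in $[1/M,M]$.

**A.II.** Every $G_x$ has a density bounded by $M$, and $[G_x]_\gamma\le L$.

**A.III.** For every $x$ there is a polynomial $P_x$ on $\mathbb R^d$ of degree less than $\alpha$, with coefficients in $L^p(\mathbb R)$ and $P_x(0)=0$, such that
$$\|G_{x'}-G_x-P_x(x'-x)\|_p\le L|x'-x|^\alpha\qquad\text{for all }x'\in[0,1]^d.$$

For $\alpha\le1$, A.III reads $\|G_{x'}-G_x\|_p\le L|x'-x|^\alpha$. In that range we also consider the following alternative, where $W_p(F,G)=\|F^{-1}-G^{-1}\|_{L^p(0,1)}$.

**A.III′.** $\alpha\le1$ and $W_p(G_x,G_{x'})\le L|x-x'|^\alpha$ for all $x,x'$.

Let $\mathcal P$ be the class of laws satisfying A.I–A.III. *All theorems below also hold with A.III′ in place of A.III.* For the upper bounds this follows from Proposition 2.1(i), and for the lower bounds from Proposition 2.3.

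For a fixed point $(x_0,y_0)$ and a class $\mathcal T$ of estimators, put
$$R_n(\mathcal T)=\inf_{T\in\mathcal T}\ \sup_{P\in\mathcal P}\ \{E_P(T-G_{x_0}(y_0))^2\}^{1/2}.$$
We write $R_n$ when all estimators are allowed. By translation we may take $y_0=0$.

### 2.2. Preliminaries

PROPOSITION 2.1. *(i) Let $F,G$ be continuous d.f.'s. If $F$ has a density bounded by $M$, then $\|F-G\|_p\le M^{1-1/p}W_p(F,G)$. If $F=G$ outside an interval on which $F$ has density at least $g>0$, then $\|F-G\|_p\ge g^{1-1/p}W_p(F,G)$.*

*(ii) If $y_1,\dots,y_m$ are at least $\ell>0$ apart, then*
$$\frac1m\sum_{i=1}^m|v(y_i)|\le C\{(m\ell)^{-1/p}\|v\|_p+\ell^\gamma[v]_\gamma\}. \tag{2.1}$$
*Moreover, for every $\ell>0$,*
$$\ell\,[v]_1\le C\{\ell^{-1/p}\|v\|_p+\ell^\gamma[v]_\gamma\}. \tag{2.2}$$

PROOF. (i) The quantity $\|F-G\|_p^p$ is the integral of $p|t-F(y)|^{p-1}$ over the region between the two graphs. Up to a null set, this region consists of the $(y,t)$ with $y$ between $F^{-1}(t)$ and $G^{-1}(t)$. On it, $|t-F(y)|\le M|F^{-1}(t)-y|$ in the first case, and $|t-F(y)|\ge g|F^{-1}(t)-y|$ in the second. Now integrate first in $y$.

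(ii) The Taylor polynomial of $v$ at $y$ of degree $\lceil\gamma\rceil-1$ differs from $v$ by at most $\ell^\gamma[v]_\gamma$ on $[y,y+\ell]$. Equivalence of norms on polynomials and rescaling give
$$|v(y)|\le C\{\ell^{-1/p}\|v\|_{L^p[y,y+\ell]}+\ell^\gamma[v]_\gamma\}.$$
Averaging and Hölder's inequality yield (2.1). If $\gamma>1$, the same bound holds for $\ell|v'(y)|$, which gives (2.2). For $\gamma=1$, (2.2) is trivial. $\square$

We use local polynomial weights on dyadic cubes. Let
$$H=\{h=2^{-l}:\ l=0,1,\dots,\ nh^d\ge\log^2n\}.$$
For $h\in H$, let $Q$ be the cube containing $x$ in the dyadic partition of side $h$. Let $\pi$ be the vector of monomials of degree at most $q$ in the coordinates that map $Q$ onto the unit cube. Set
$$\Gamma_Q=\frac1{nh^d}\sum_{X_i\in Q}\pi(X_i)\pi(X_i)^{\mathsf T},\qquad w_i(x,h)=\frac{\pi(x)^{\mathsf T}\Gamma_Q^{-1}\pi(X_i)}{nh^d}\,I[X_i\in Q],$$
$$D_{x,h}=\sum_iw_i(x,h)G_{X_i}-G_x .$$

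Let $\lambda_0>0$ be the least eigenvalue of the Gram matrix of these monomials on the unit cube. Let $\Omega_n$ be the event that every dyadic cube $Q$ of side $h\in H$ contains at most $2Mnh^d$ covariates and has $\lambda_{\min}(\Gamma_Q)\ge\lambda_0/(2M)$.

PROPOSITION 2.2. *Uniformly on $\mathcal P$, $P(\Omega_n^c)\le Cn^{-2}$. On $\Omega_n$, for all $x$ and $h\in H$,*
$$\max_i|w_i(x,h)|\le \frac C{nh^d},\qquad \sum_i|w_i(x,h)|\le C, \tag{2.3}$$
$$\|D_{x,h}\|_p\le Ch^\alpha,\qquad [D_{x,h}]_\gamma\le C. \tag{2.4}$$
*The constant in (2.3) depends only on $d,q,M$.*

PROOF. By A.I, $\lambda_{\min}(E\Gamma_Q)\ge\lambda_0/M$. Apply Bernstein's inequality to the entries of $\Gamma_Q$, one of which is the normalized count. A given cube then fails with probability at most $C\exp(-c\log^2n)$, and there are at most $2n$ cubes.

The bounds (2.3) follow from the definition of $\Omega_n$. The weights reproduce polynomials of degree at most $q$, so
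$$D_{x,h}=\sum_iw_i(x,h)\{G_{X_i}-G_x-P_x(X_i-x)\}.$$
This and A.III give the first bound in (2.4). The second follows from A.II and (2.3). $\square$

For the lower bounds, fix a smooth d.f. $G^0$ with $[G^0]_\gamma\le L/2$, whose density is at most $M/2$ and equals a constant $g_0>0$ on $[-1,1]$. One is obtained by dilating a smooth compactly supported density that is flat near zero. Let $P_0$ be the law with $X$ uniform and $G_x\equiv G^0$.

Fix also a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one for $|u|\le1/2$ and zero for $|u|\ge1$.

PROPOSITION 2.3. *Let $v_j$ be finitely many smooth functions vanishing outside $[-1,1]$, and let $h_j>0$. Suppose that*
$$h_{j+1}\le h_j/2,\qquad \|v_j\|_p\le C_1h_j^\alpha,\qquad \sum_j([v_j]_1+[v_j]_\gamma)\le C_1 .$$
*There is $\eta_0>0$, depending only on $C_1$ and the class, such that the following holds for $0<\eta\le\eta_0$ and every $z$. The law $P$ with $X$ uniform and*
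$$G_x=G^0+\eta\sum_j\psi\Big(\frac{x-z}{h_j}\Big)v_j \tag{2.5}$$
*belongs to $\mathcal P$, and it satisfies A.III′ if $\alpha\le1$. Its Kullback–Leibler divergence satisfies*
$$\mathrm{KL}(P^n,P_0^n)\le \frac{n\eta^2}{g_0}\iint\Big\{\sum_j\psi\Big(\frac{x-z}{h_j}\Big)v_j'(y)\Big\}^2dx\,dy. \tag{2.6}$$

PROOF. For small $\eta$, A.II holds and the conditional densities are at least $g_0/2$ on $[-1,1]$. Denote the sum in (2.5) by $F(x)\in L^p$, and put $k=\lceil\alpha\rceil-1$.

If $\alpha$ is not an integer, each derivative of $F$ of order $k$ has an increment between $x$ and $x'$ of norm at most
$$C\sum_jh_j^{\alpha-k}\min(1,|x-x'|/h_j)\le C|x-x'|^{\alpha-k}.$$
If $\alpha$ is an integer, the derivatives of order $\alpha$ of the summands are bounded in $L^p$ and vanish outside the disjoint sets $\{h_j/2<|x-z|<h_j\}$. The same increment bound follows.

Taylor's formula now gives A.III for small $\eta$, and Proposition 2.1(i) gives A.III′. Finally, (2.6) is the bound of the divergence by the chi-square distance. $\square$

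Fix a smooth $\vartheta:\mathbb R\to[0,1]$ vanishing outside $[-1,1]$, with $\vartheta(0)=1$. For $0<b\le1$, the function $\vartheta_b(y)=\vartheta(y/b)$ satisfies
$$\|\vartheta_b\|_p\le Cb^{1/p},\qquad [\vartheta_b]_1\le C/b,\qquad [\vartheta_b]_\gamma\le Cb^{-\gamma},\qquad \|\vartheta_b'\|_1\le C. \tag{2.7}$$

We shall use two standard testing bounds (Tsybakov [20, Theorems 2.2 and 2.5]). In both, $c$ is an absolute constant.

**(T1)** If two laws of the data have divergence at most one and their parameter values differ by $s$, every estimator has root mean square error at least $cs$ under one of them.

**(T2)** Suppose that laws $Q_0,\dots,Q_N$, $N\ge2$, have parameters at mutual distances at least $2s$, and that $\mathrm{KL}(Q_k,Q_0)\le(\log N)/10$ for all $k$. Then, under one of them, any given estimator errs by at least $s$ with probability at least $c$.

## 3. Asymptotics of the Multilevel Estimator

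We first specify (1.3). Choose widths $b_0\ge1$ and $0<b_j\le\theta b_{j-1}$, where $\theta<1$ will always be a constant. Choose also integers
$$\infty\ge m_1\ge\dots\ge m_K=1.$$
Let $\mu_j$ be the uniform distribution on the points $kb_j/m_j$, $0\le k<m_j$, or on $[0,b_j]$ if $m_j=\infty$. Thus $\mu_K$ is the unit mass at zero. Put $\mu_0=0$ and
$$\varphi_j(y,Y)=\int I[Y\le y+s]\,\mu_j(ds).$$

For $\mathbf h=(h_1,\dots,h_K)\in H^K$, define $\widehat G^{\mathbf h}_x(y)$ by (1.3) on $\Omega_n$, and as zero otherwise. It uses the responses only through indicators at no more than $\sum_j m_j$ thresholds. Write
$$V(\mathbf h)=\sum_{j=1}^K\frac{b_{j-1}}{nh_j^d},\qquad B_j(h)=\int D_{x,h}(y+s)\,(\mu_j-\mu_{j-1})(ds).$$

LEMMA 3.1. *On $\Omega_n$, conditionally on the covariates, the following hold.*

*(a) The variance of $\widehat G^{\mathbf h}_x(y)$ is at most $CV(\mathbf h)$, where $C$ depends only on $d,q,M,\theta$.*

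*(b) Its bias is $\sum_jB_j(h_j)$. For any $e_j>0$, set*
$$\kappa_j=\min(b_j,\,m_je_j^{1/\gamma}),\qquad h_j^*=(e_j\kappa_j^{1/p})^{1/\alpha}. \tag{3.1}$$
*Then $|B_j(h)|\le Ce_j$ for all $h\in H$ with $h\le h_j^*$.*

PROOF. (a) Let $\chi_j=\varphi_j-\varphi_{j-1}$, so that $|\chi_j|\le1$. For $k\ge2$, $\chi_k(y,Y)$ vanishes unless $y<Y\le y+b_{k-1}$. Hence $E\{|\chi_k(y,Y_i)|\mid X_i\}\le Mb_{k-1}$. This also holds for $k=1$, since $b_0\ge1$. By (2.3), the variance is at most
$$2\sum_{j\le k}\sum_i|w_i(x,h_j)w_i(x,h_k)|\,Mb_{k-1}\le C\sum_j\frac1{nh_j^d}\sum_{k\ge j}b_{k-1}\le CV(\mathbf h).$$

(b) The bias formula follows by telescoping. Let $l\in\{j-1,j\}$, $l\ge1$. Apply (2.1) with $\ell=\min(b_l/m_l,e_j^{1/\gamma})$ if $m_l$ is finite, and Hölder's inequality otherwise. Since $\min(b_l,m_le_j^{1/\gamma})\ge\kappa_j$, (2.4) gives
$$\Big|\int D_{x,h}(y+s)\,\mu_l(ds)\Big|\le C(h^\alpha\kappa_j^{-1/p}+e_j)\le Ce_j .\qquad\square$$

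Given tolerances $e_j$, let $h_j$ be the largest power of two not exceeding $h_j^*$. Then
$$V(\mathbf h)\le\frac Cn\sum_jb_{j-1}e_j^{-r}\kappa_j^{-\rho}. \tag{3.2}$$
Provided that all $h_j$ lie in $H$, Lemma 3.1 yields
$$E\{\widehat G^{\mathbf h}_x(y)-G_x(y)\}^2\le C\Big\{\Big(\sum_je_j\Big)^2+V(\mathbf h)+n^{-2}\Big\}. \tag{3.3}$$
To check the proviso, we shall use the inequality $nh_j^d\ge b_{j-1}/V(\mathbf h)$.

LEMMA 3.2. *For $1\le m\le\infty$, let*
$$\varepsilon=\max\{\varepsilon_n,\ (m^\rho n)^{-1/(2+r+\rho/\gamma)}\}.$$
*Some estimator (1.3) using at most $m$ thresholds has root mean square error at most $C\varepsilon$, uniformly in $m$, $x$, $y$ and $P\in\mathcal P$.*

PROOF. Put
$$J=\lceil\gamma^{-1}\log_2(1/\varepsilon)\rceil,\qquad \omega_j=j^{-2}+(J-j)^{-2}+J^{-1}\quad(1\le j<J). \tag{3.4}$$
Then $\sum_j\omega_j\le5$. Let $\Lambda(\varepsilon)=\varepsilon^{-c_\infty}$ if $\rho\ne1$, and $\Lambda(\varepsilon)=\log^{1+r}(1/\varepsilon)$ if $\rho=1$.

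Bound $\omega_j$ below by its first, second or third term, according as $\rho<1$, $\rho>1$ or $\rho=1$. This gives
$$\sum_{j<J}\omega_j^{-r}2^{j(\rho-1)}+2^{J(\rho-1)}\le C\Lambda(\varepsilon)\le Cn\varepsilon^{2+r}, \tag{3.5}$$
where the last step uses $\varepsilon\ge\varepsilon_n$.

Let $m'=\max(1,\lfloor m/2\rfloor)$, $K=\min(J,\lfloor\sqrt{m'}\rfloor)$ and $b_j=2^{-j}$. For $j<K$ take $m_j=\lfloor m'/j^2\rfloor$ and $e_j=\varepsilon\omega_j$. Take $m_K=1$ and $e_K=\varepsilon$. Then $\sum m_j\le m$ and $\sum e_j\le6\varepsilon$.

For $j<K$ we have $\omega_j\ge j^{-2}$ and $m_j\ge cm/j^2$. These terms of the sum in (3.2) therefore total at most
$$C\varepsilon^{-r}\sum_{j<K}2^{-j}\omega_j^{-r}\big\{2^{j\rho}+(m_j(\varepsilon\omega_j)^{1/\gamma})^{-\rho}\big\}\le C\varepsilon^{-r}\{\Lambda(\varepsilon)+m^{-\rho}\varepsilon^{-\rho/\gamma}\}.$$
Since $\kappa_K\ge\varepsilon^{1/\gamma}/2$, the last term is at most $C\varepsilon^{-r}2^{-K}\varepsilon^{-\rho/\gamma}$. It obeys the same bound: use (3.5) if $K=J$, and $2^{-K}\le Cm^{-\rho}$ otherwise. By the definition of $\varepsilon$, we obtain $V(\mathbf h)\le C\varepsilon^2$.

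Finally, $h_j^*\le(3\varepsilon)^{1/\alpha}\le1$, and
$$nh_j^d\ge c\,\varepsilon^{1/\gamma-2}\ge c/\varepsilon\ge\log^2n,$$
because $\varepsilon\le n^{-c}$. Thus (3.3) applies. $\square$

THEOREM 3.1. *Under A.I–A.III, $R_n\asymp\varepsilon_n$, with $\varepsilon_n$ given by (1.2).*

PROOF. The upper bound is Lemma 3.2 with $m=\infty$. For the lower bound, we compare $P_0$ with a law (2.5) centered at $z=x_0$.

Suppose first that $\rho\ne1$. Let $a=\varepsilon_n$. Take $b=1$ if $\rho<1$, and $b=a^{1/\gamma}$ if $\rho>1$. Use the single function $v=a\vartheta_b$ with $h=(ab^{1/p})^{1/\alpha}$. By (2.7), Proposition 2.3 applies, and the divergence is at most
$$C\eta^2na^2h^d/b=C\eta^2na^{2+r}b^{\rho-1}=C\eta^2.$$
The two values of $G_{x_0}(0)$ differ by $\eta\varepsilon_n$.

Suppose next that $\rho=1$, so that $\alpha p=d$. Let $a=(n\log n)^{-1/(2+r)}$. Take $b_j=2^{-dj}$ for all $j\ge0$ such that $b_j\ge a^{1/\gamma}$. The number $J$ of these indices is of order $\log n$. Put
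$$v_j=a\vartheta_{b_j},\qquad h_j=(ab_j^{1/p})^{1/\alpha}=a^{1/\alpha}2^{-j}.$$
Since $\sum_j ab_j^{-\gamma}\le C$, Proposition 2.3 again applies. We have $h_k^d=a^rb_k$, and $\int|\vartheta_{b_j}'\vartheta_{b_k}'|\le C/b_j$ for $j\le k$. The divergence is therefore at most
$$C\eta^2na^{2+r}\sum_{j\le k}b_k/b_j\le C\eta^2nJa^{2+r}\le C\eta^2 .$$
The two values of $G_{x_0}(0)$ differ by $\eta Ja\asymp\eta\varepsilon_n$.

In both cases, (T1) with a small constant $\eta$ completes the proof. $\square$

We next remove the need to know $\alpha,\gamma,p$ and $L$. For the rest of this section, take $K=\lceil\log_2n\rceil$, $b_j=2^{-j}$, and $m_j=\infty$ for $j<K$. Let $\mathcal H$ be the set of nonincreasing sequences in $H^K$. It has at most $4^K\le4n^2$ elements and is closed under the coordinatewise maximum $\vee$. Put
$$\sigma(\mathbf h)=C_0\Big\{\sqrt{V(\mathbf h)\log n}+\frac{\log n}{nh_K^d}\Big\}.$$
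Let $Z_{\mathbf h}(x,y)$ be $\widehat G_x^{\mathbf h}(y)$ minus its conditional mean given the covariates.

LEMMA 3.3. *There is $C_0=C_0(d,q,M)$ such that, with probability at least $1-Cn^{-2}$ under every $P\in\mathcal P$, the event $\Omega_n$ holds and $|Z_{\mathbf h}(x,y)|\le\sigma(\mathbf h)$ for all $x$, $y$ and $\mathbf h\in\mathcal H$.*

PROOF. Condition on covariates in $\Omega_n$. Since $1\ge\varphi_1\ge\dots\ge\varphi_K\ge0$, we have $\sum_j|\chi_j|\le2$. Each observation thus contributes at most $C/(nh_K^d)$ to $Z_{\mathbf h}$. By Lemma 3.1(a) and Bernstein's inequality, a bound of the required form holds at any fixed $(\mathbf h,x,y)$ except with probability $2n^{-16}$.

On each of the at most $n$ smallest dyadic cubes, $Z_{\mathbf h}$ is a polynomial in $x$ of degree at most $q$. It is therefore bounded there by a constant times its maximum over a grid of $(q+1)^d$ interior points.

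To discretize $y$, consider $\sum_{i,j}E\{\varphi_j(y,Y_i)\mid X_i\}$. This function is continuous and nondecreasing, with total increase $nK\le n^2$. Cut the line into at most $n^{10}$ intervals, on each of which it increases by at most $n^{-8}$. For one such interval $[y',y'']$, put
$$\zeta_i=\sum_j\{\varphi_j(y'',Y_i)-\varphi_j(y',Y_i)\}\in[0,K].$$
These variables are independent, and $\sum_iP(\zeta_i>1/n)\le n^{-7}$. The probability that two of them exceed $1/n$ is at most $n^{-14}$.

Hence, except with probability $n^{-4}$, we have $\sum_i\zeta_i\le K+1$ for every interval. By monotonicity of the $\varphi_j$ in $y$, the oscillation of $Z_{\mathbf h}(x,\cdot)$ on each interval is then at most $C\log n/(nh_K^d)$. A union bound over the $O(n^{13})$ grid triples completes the proof. $\square$

At each $(x,y)$, let $\hat{\mathbf h}$ minimize $\widehat B(\mathbf h)+2\sigma(\mathbf h)$ over $\mathcal H$, where
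$$\widehat B(\mathbf h)=\max_{\mathbf h'\in\mathcal H}\big\{|\widehat G_x^{\mathbf h\vee\mathbf h'}(y)-\widehat G_x^{\mathbf h'}(y)|-2\sigma(\mathbf h')\big\}_+ .$$
Let $\widetilde G_x(y)$ be $\widehat G_x^{\hat{\mathbf h}}(y)$ truncated to $[0,1]$. On $\Omega_n$, set
$$G^*_x(y)=\inf\{\widetilde G_x(y'):\ y'>y,\ y'\text{ rational}\}.$$
Off $\Omega_n$, let $G_x^*$ be the empirical d.f. of the responses.

The function $G_x^*$ is nondecreasing and right-continuous. It equals zero far to the left and one far to the right, so it is a proper d.f. Its construction uses only the data and $d,q,M$.

THEOREM 3.2. *Let $\delta_n=\varepsilon_{n/\log n}$. For all $\alpha\le q+1$, $\gamma\ge1$, $1\le p<\infty$ and $L>0$, the following hold.*

*(a)* $\displaystyle\sup_{P\in\mathcal P}P\Big\{\sup_{x,y}|G^*_x(y)-G_x(y)|>C\delta_n\Big\}\le Cn^{-2}$.

*(b) For every estimator $T$,* $\displaystyle\sup_{P\in\mathcal P}P\Big\{\sup_{x,y}|T_x(y)-G_x(y)|\ge c\delta_n\Big\}\ge c$.

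PROOF. (a) Work on the event of Lemma 3.3, fix $(x,y)$, and put
$$\overline B(\mathbf h)=\sum_j\ \max_{h\in H,\,h\le h_j}|B_j(h)|.$$
The biases at $\mathbf h\vee\mathbf h'$ and $\mathbf h'$ differ by at most $2\overline B(\mathbf h)$. Also $\sigma(\mathbf h\vee\mathbf h')\le\sigma(\mathbf h')$. Thus $\widehat B(\mathbf h)\le2\overline B(\mathbf h)$. Inserting $\widehat G^{\mathbf h\vee\hat{\mathbf h}}$ and $\widehat G^{\mathbf h}$, we get for every $\mathbf h\in\mathcal H$
$$\begin{aligned}|\widehat G^{\hat{\mathbf h}}_x(y)-G_x(y)|&\le\{\widehat B(\mathbf h)+2\sigma(\hat{\mathbf h})\}+\{\widehat B(\hat{\mathbf h})+2\sigma(\mathbf h)\}+\overline B(\mathbf h)+\sigma(\mathbf h)\\&\le5\{\overline B(\mathbf h)+\sigma(\mathbf h)\}.\end{aligned} \tag{3.6}$$

It remains to exhibit a good $\mathbf h$. Take $\varepsilon=\delta_n$, define $J<K$ and $\omega_j$ by (3.4), and put $\omega_J=1$. For $j\le J$ let $e_j=\varepsilon\omega_j$, so that $h_j^*=(\varepsilon\omega_j2^{-j/p})^{1/\alpha}$. For $i\le j\le J$ we have $\omega_j\le(1+j-i)^2\omega_i$, and hence $\min_{i\le j}h_i^*\ge ch_j^*$.

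Let $h_j$ be $\min_{i\le\min(j,J)}h_i^*$, rounded down to a power of two. This sequence is nonincreasing. By (3.5) with $n/\log n$ in place of $n$,
$$V(\mathbf h)\le C\varepsilon^2/\log n,\qquad nh_K^d=nh_J^d\ge b_{J-1}/V(\mathbf h)\ge c(\log n)/\varepsilon .$$
So $\mathbf h\in\mathcal H$ and $\sigma(\mathbf h)\le C\varepsilon$.

By Lemma 3.1(b), the levels $j\le J$ contribute at most $C\varepsilon$ to $\overline B(\mathbf h)$. For $h\le h_J$, (2.2) with $\ell=2^{-J}$ gives $[D_{x,h}]_1\le C\varepsilon2^J$. Hence, for $j>J$,
$$|B_j(h)|\le b_{j-1}[D_{x,h}]_1\le C\varepsilon2^{J-j}.$$
Therefore $\overline B(\mathbf h)\le C\varepsilon$, and (3.6) is at most $C\varepsilon$ uniformly in $(x,y)$. Passing to $G^*$ does not increase the uniform distance from the d.f. $G_x$.

(b) Use the perturbations in the proof of Theorem 3.1, with $n/\log n$ in place of $n$. Their supports in $x$ have radius at most $n^{-c}$. We can therefore choose $N\ge n^{c'}$ centers $z$, for a constant $c'>0$, so that the supports are disjoint. The resulting laws and $P_0$ are at mutual uniform distances at least $c\eta\delta_n$. Each has divergence at most $C\eta^2\log n$ from $P_0^n$. Apply (T2) with $\eta$ small. $\square$

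COROLLARY 3.1. *For every $P\in\mathcal P$, $\sup_{x,y}|G^*_x(y)-G_x(y)|=O(\delta_n)$ almost surely. Suppose also that, for $(x,\lambda)$ in a given set, the density of $G_x$ is at least a fixed $g>0$ within a fixed positive distance of $G_x^{-1}(\lambda)$. Then $|G_x^{*-1}(\lambda)-G_x^{-1}(\lambda)|=O(\delta_n)$ almost surely, uniformly on that set.*

PROOF. The first assertion follows from the Borel–Cantelli lemma. For the second, a sufficiently small uniform error $e$ moves each of these quantiles by at most $e/g$. $\square$

REMARK 3.1. When $\rho<1$, the rate $\varepsilon_n=n^{-\alpha/(2\alpha+d)}$ is the usual regression rate. Smoothness in an integrated distance is then worth as much as smoothness at every threshold, even if the conditional densities are merely bounded. The next section shows that unsmoothed estimators cannot make full use of it.

REMARK 3.2. Condition A.III′ is preserved by 1-Lipschitz maps of the response. The upper bounds therefore apply to $P\{S(Y)\le y\mid X=x\}$ for a vector response whose conditional laws are $W_p$-Hölder, provided that $S$ is 1-Lipschitz and $S(Y)$ satisfies A.II.

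## 4. Relative Deficiencies of Unsmoothed and Product Kernel Estimators

Let $\mathcal U_m$ be the class of all estimators of $G_{x_0}(y_0)$ that are measurable functions of
$$\big(X_i,\ I[Y_i\le t_1],\dots,I[Y_i\le t_m]\big),\qquad 1\le i\le n.$$
The thresholds $t_k$ are nonrandom, but may depend on $n$, the target point and the class. Thus $\mathcal U_1$ contains every binary regression method applied to the indicators $I[Y_i\le y_0]$, with any tuning based on these indicators and the covariates.

THEOREM 4.1. *Under A.I–A.III, uniformly in $m\ge1$,*
$$R_n(\mathcal U_m)\asymp\max\{\varepsilon_n,\ (m^\rho n)^{-1/(2+r+\rho/\gamma)}\}.$$
*In particular, $R_n(\mathcal U_1)\asymp n^{-1/(2+r+c_1)}$.*

PROOF. By Lemma 3.2 and Theorem 3.1, it remains to prove a lower bound of order $a=(m^\rho n)^{-1/(2+r+\rho/\gamma)}$. We construct a perturbation that has small support in $y$ but agrees with a wide bump at all the thresholds.

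Put $\ell=a^{1/\gamma}$ and $\Theta=\{0,t_1,\dots,t_m\}$. Let $S$ be the convolution of the indicator of the $\ell$-neighborhood of $\Theta$ with the probability density proportional to $\vartheta_\ell$. Then $0\le S\le1$ and $S=1$ on $\Theta$. The support of $S$ has measure at most $8m\ell$, and $\|S^{(k)}\|_\infty\le C_k\ell^{-k}$ for every $k$.

The function $v=a\vartheta S$ therefore satisfies
$$\|v\|_p\le a(8m\ell)^{1/p},\qquad [v]_1+[v]_\gamma\le Ca\ell^{-\gamma}=C.$$
Proposition 2.3 applies with $z=x_0$ and $h=\{a(m\ell)^{1/p}\}^{1/\alpha}$. It gives a law in $\mathcal P$ with $G_{x_0}(0)=G^0(0)+\eta a$.

Since $v=a\vartheta$ on $\Theta$, the observed data have the same distribution as under the conditional d.f.
$$G^0+\eta a\,\psi((x-x_0)/h)\,\vartheta .$$
This is a genuine conditional d.f. for small $\eta$, although it need not belong to $\mathcal P$. By data processing and the chi-square bound, the divergence of the observed data from their law under $P_0$ is at most
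$$C\eta^2na^2h^d=C\eta^2n\,m^\rho a^{2+r+\rho/\gamma}=C\eta^2 .$$
Now apply (T1). $\square$

We turn to linear estimators
$$T=\sum_{i=1}^n\phi_i(Y_i),$$
where the functions $\phi_i$ may depend measurably on all the covariates. Let $\mathcal L_K$ be the class for which $\phi_1,\dots,\phi_n$ span, modulo constants, a space of dimension at most $K$.

This class contains (1.3) and every estimator whose bivariate kernel is a sum of $K$ products. In particular, $\mathcal L_1$ contains the rank nearest neighbor and Nadaraya–Watson product kernel estimators of [12] and their local polynomial versions. Kernels of any order are allowed, as are any two bandwidths that do not depend on the responses.

The next lemma shows that an accurate linear estimator must treat different scales in linearly independent ways.

LEMMA 4.1. *Let $a_j,b_j>0$, $0\le j\le K$, satisfy*
$$b_0\le1,\qquad b_j\le2^{-6p}b_{j-1},\qquad a_j\le2a_{j-1},\qquad a_j\le b_j^\gamma .$$
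*Then, with $c$ independent of $K$,*
$$R_n(\mathcal L_K)\Big\{\sum_{j=0}^K\frac1{a_j}+\sum_{j=1}^K\Big(\frac{na_j^rb_j^\rho}{b_{j-1}}\Big)^{1/2}\Big\}\ge c. \tag{4.1}$$

PROOF. Let $T\in\mathcal L_K$ have maximal root mean square error $R<\infty$. Under $P_0$ its summands are conditionally independent, so each $\phi_i$ belongs to $L^2(G^0)$ for almost all covariates.

Put $h_j=(a_jb_j^{1/p})^{1/\alpha}$, which decreases in $j$, and $\psi_j(x)=\psi((x-x_0)/h_j)$. Define
$$A_{jk}=\sum_{i=1}^n\psi_j(X_i)\int\phi_i(y)\,\vartheta_{b_k}'(y)\,dy,\qquad 0\le j,k\le K.$$
The integrals vanish on constants. Hence this matrix of order $K+1$ has rank at most $K$.

*Entries with $j\le k$.* Here $\|a_k\vartheta_{b_k}\|_p\le Ch_j^\alpha$. By Proposition 2.3, the conditional d.f. $G^0+\eta a_k\psi_j(x)\vartheta_{b_k}$ defines a law in $\mathcal P$, for a constant $\eta$ not depending on $j,k,K$. Passing from $P_0$ to this law changes the target by $\eta a_k$. It changes the conditional mean of $T$ by $\eta a_kA_{jk}$. The covariates have the same distribution under both laws, so
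$$E|A_{jk}-1|\le\frac{2R}{\eta a_k}. \tag{4.2}$$

*Entries with $j>k$.* Let $s_i^2$ be the variance of $\phi_i$ under $G^0$. Then $E\sum_is_i^2\le R^2$. By the Cauchy–Schwarz inequality and (2.7), $|\int\phi_i\vartheta_{b_k}'|\le Cs_ib_k^{-1/2}$. Also $E\sum_i\psi_j(X_i)^2\le Cnh_j^d$. Therefore
$$E|A_{jk}|\le CR\,(nh_j^d/b_k)^{1/2}. \tag{4.3}$$

Now compare the singular matrix $(4^{j-k}A_{jk})$ with the triangular matrix $(4^{j-k}I[j\le k])$. The latter is within $1/3$ of the identity in the maximum row sum norm. Any matrix at distance less than one from the identity is invertible. Hence, almost surely,
$$\frac23\le\sum_{j\le k}4^{j-k}|A_{jk}-1|+\sum_{j>k}4^{j-k}|A_{jk}| .$$
Since consecutive widths have ratio at most $1/64$, we have $\sum_{k<j}4^{j-k}b_k^{-1/2}\le8b_{j-1}^{-1/2}$. Take expectations, and use (4.2), (4.3) and $h_j^d=a_j^rb_j^\rho$. This gives (4.1). $\square$

THEOREM 4.2. *Under A.I–A.III, for every fixed $K\ge1$,*
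$$R_n(\mathcal L_K)\asymp n^{-1/(2+r+c_K)}.$$
*If $\rho=1$, the constants may depend on $K$. If $\rho\ne1$, the statement is uniform in $K$, and $R_n(\mathcal L_{K_n})=O(R_n)$ if and only if*
$$K_n\ge\frac{\log\log n}{|\log\rho|}-O(1). \tag{4.4}$$

PROOF. Put $\varepsilon=n^{-1/(2+r+c_K)}$ and $N=n\varepsilon^{2+r}=\varepsilon^{-c_K}$. Define
$$\beta_0=1,\qquad \beta_j=N^{-(\rho^{-1}+\dots+\rho^{-j})}.$$
Then
$$\beta_K=\varepsilon^{1/\gamma},\qquad \beta_{j-1}\beta_j^{-\rho}=N\quad(1\le j\le K). \tag{4.5}$$

Assume first that $\rho\ne1$, and let $\varrho=\min(\rho,1/\rho)$. Summing the geometric series in (1.1) gives, uniformly in $K$,
$$c_K-c_\infty\asymp\varrho^K,\qquad c_K\min_{1\le j\le K}\rho^{-j}\asymp\varrho^K.$$
Consequently
$$\log(\varepsilon/\varepsilon_n)\asymp\varrho^K\log n,\qquad \min_j\log(\beta_{j-1}/\beta_j)\asymp\varrho^K\log n. \tag{4.6}$$

Let $s=(r+2)/(1-\rho)$. Put $\tau_j=j$ if $\rho<1$, and $\tau_j=K-j$ if $\rho>1$. In both cases,
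$$s(\tau_j-\tau_{j-1})=|s|,\qquad s(\rho\tau_j-\tau_{j-1})=|s|-(r+2)\tau_j. \tag{4.7}$$

*Upper bound.* The classes $\mathcal L_K$ increase with $K$. By (4.6), it therefore suffices to consider $K\le\lceil\log\log n/|\log\rho|\rceil$. Then $2^K$ is bounded by a power of $\log n$. In Section 3, choose
$$b_j=\beta_j2^{-s\tau_j},\qquad e_j=\varepsilon2^{-\tau_j},\qquad m_j=\infty\quad(j<K).$$
We have $b_0\ge1$, $b_j\le2^{-|s|}b_{j-1}$ and $b_K\le e_K^{1/\gamma}$. Thus $\kappa_j=b_j$ for all $j$. Also $\sum e_j\le2\varepsilon$. By (3.2), (4.5) and (4.7),
$$V(\mathbf h)\le Cn^{-1}N\varepsilon^{-r}\sum_j4^{-\tau_j}\le C\varepsilon^2 .$$
Up to powers of $\log n$, $h_j$ is at most $\varepsilon^{1/\alpha}$ and $nh_j^d$ is at least $1/\varepsilon$. Hence $h_j\in H$ for large $n$, and (3.3) gives $R_n(\mathcal L_K)\le C\varepsilon$.

*Lower bound.* Let $C_2$ be a large constant. If $\varrho^K\log n\le C_2$, the bound follows from (4.6) and Theorem 3.1. Otherwise take
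$$b_j=\beta_j2^{s\tau_j},\qquad a_j=\varepsilon2^{\tau_j}.$$
Then $b_0\le1$. By (4.6), $b_j\le2^{-6p}b_{j-1}$ if $C_2$ is large enough. We have $a_K\le b_K^\gamma$, and consecutive $a_j$ differ by a factor of two. Backward induction gives $a_j\le b_j^\gamma$ for all $j$. By (4.5) and (4.7),
$$na_j^rb_j^\rho/b_{j-1}=2^{|s|}\varepsilon^{-2}4^{-\tau_j}.$$
The expression in braces in (4.1) is thus at most $C/\varepsilon$, and $R_n(\mathcal L_K)\ge c\varepsilon$. Criterion (4.4) now follows from (4.6).

Finally, let $\rho=1$ and fix $K$. Then $\beta_j/\beta_{j-1}=1/N\to0$. Both arguments apply with $b_j=\beta_j$ and $e_j=a_j=\varepsilon$, with constants depending on $K$. $\square$

### Relative Efficiency and Deficiency

For $\mathcal T=\mathcal U_1$ or $\mathcal L_1$, let
$$\mathcal N(n)=\min\{n':\ R_{n'}(\mathcal T)\le R_n\}.$$
This is the sample size that the best estimator in $\mathcal T$ needs in order to match the minimax risk from $n$ observations. Its minimax relative efficiency is $n/\mathcal N(n)$, and its deficiency is $\mathcal N(n)-n$.

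COROLLARY 4.1. *Under A.I–A.III, both the unsmoothed estimators and the linear product kernel estimators have minimax asymptotic relative efficiency zero. Their deficiency satisfies*
$$\mathcal N(n)-n\asymp\begin{cases}n^{1+\min(\rho,1)/\{\gamma(2+r+c_\infty)\}},&\rho\ne1,\\[2pt] \{n/(\log n)^{1+r}\}^{1+1/\{\gamma(2+r)\}},&\rho=1.\end{cases}$$

PROOF. The risks are nonincreasing in the sample size. Theorems 3.1, 4.1 and 4.2 therefore give $\mathcal N(n)\asymp\varepsilon_n^{-(2+r+c_1)}$. It remains to note that $c_1-c_\infty=\min(\rho,1)/\gamma>0$. $\square$

REMARK 4.1. The loss of efficiency also occurs at a fixed law. Let $X$ be uniform on $[0,1]$, and let
$$G_x(y)=\tfrac12(1+y)+\tfrac14\big(|x-\tfrac12|^{1/2}-|y|\big)_+,\qquad |y|\le1 .$$
Here the covariate moves a little mass a short way across the threshold zero. This law belongs to $\mathcal P$ with $d=\alpha=\gamma=p=L=M=1$.

Estimate $G_{1/2}(0)$ by $\sum_iw_iI[Y_i\le0]$, with any nonnegative weights that sum to one and depend only on the covariates. With probability at least $1/2$, at most $4\sqrt n$ covariates lie within $n^{-1/2}$ of $1/2$. If they carry at least half the weight, the conditional variance is at least $cn^{-1/2}$. If they do not, the conditional bias is at least $n^{-1/4}/8$.

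Thus no choice of nonnegative kernel or bandwidth sequence achieves a rate better than $n^{-1/4}$. At the same law, the estimator of Lemma 3.2 has error $O\{(\log^2n/n)^{1/3}\}$.

REMARK 4.2. These results do not conflict with [12]. Smoothness in $x$ uniformly in $y$ corresponds to $p=\infty$, that is, to $\rho=0$, where the exponents above coincide. For every finite $p$ and $\gamma$ they differ, and a linear estimator can attain the minimax rate only if its bivariate kernel is not a product.
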